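\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\paren}[1]{\left(#1\right)}

\title{SAG, SAGA, and IAG as Gradient Descent with a Relative Error:\\
A Simpler Unified Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SAG, SAGA, and IAG algorithms minimize a finite sum by reusing stored component gradients. Zhu, Heath, and Mitra (2026) proved a common linear rate for all three, with high probability when the sampling is random. Their proof uses a Lyapunov function built from a weighted window of past gradients, and it treats an initial burn-in period separately. The shortest earlier proofs of comparable rates for IAG use a lemma on delayed recursions in place of the Lyapunov function. We prove the theorem of Zhu et al., with the same assumptions, step-size, and constants, without any of these tools. After appending one dummy coordinate to the problem, a short induction shows that the gradient error is at most $5/6$ of the current gradient norm at every iteration. The textbook analysis of gradient descent then finishes the proof. The same bound recovers their results for non-convex objectives and Markov sampling.
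\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the minimization of a finite sum,
\begin{equation}\label{eq:problem}
    \min_{x\in\R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x).
\end{equation}
The components $f_i$ are $L$-smooth but need not be convex. Their average $f$ is $\mu$-strongly convex, with minimizer $x^*$ and condition number $\kappa:=L/\mu$. Gradient descent (GD) solves~\eqref{eq:problem} at a linear rate, and the proof takes two lines: a step decreases $f$ in proportion to $\norm{\nabla f}^2$, and $\norm{\nabla f}^2$ dominates the optimality gap. Each step, however, costs $N$ component gradients.

\medskip\noindent
\textbf{Variance-Reduction Algorithms.}
SAG \citep{SAG,SAGproof}, SAGA \citep{SAGA}, and IAG \citep{IAG} compute one component gradient per step and read the others from memory. \citet{ZHM} recently analyzed the three together. They first show that, with high probability, no stored gradient is more than $\tau=\tilde{\mathcal O}(N)$ steps old. They then prove that the step-size $1/(16L\tau)$ gives
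\begin{equation}\label{eq:main}
    f(x_K)-f(x^*)\le 6LB^2\paren{1-\frac{1}{64\tau\kappa}}^{K},
\end{equation}
where $B$ bounds the norms of the minimizers of $f$ and of its components.

Most of their work lies in the second part. The error made at one step is bounded by a window of earlier steps, so it has to be paid for by descent achieved at other times. A weighted Lyapunov function keeps this account, and a separate argument bounds its value after the first $\tau$ steps. We show that no such account is needed, because each step pays for its own error. Our \textbf{contributions} are as follows.

\medskip\noindent
$\bullet$ \textbf{A Relative Error Bound.}
With this step-size, $\tau$ steps are too few to change the gradient by more than a fraction of its norm. The error due to staleness is therefore a fraction of the \emph{current} gradient. Lemma~\ref{lem:relative} proves this by one induction, using only Lipschitz continuity and the triangle inequality. A dummy coordinate lets the same induction cover the first steps, when the memory is partly empty.

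\medskip\noindent
$\bullet$ \textbf{The Full Theorem from the Proof for GD.}
Given that lemma, the two-line argument above yields~\eqref{eq:main} exactly (Theorem~\ref{thm:main}). The non-convex, Markov, and IAG theorems of \citet{ZHM} follow too, with their constants.

\medskip\noindent
$\bullet$ \textbf{Monotone Descent.}
If the memory starts with the gradients at $x_0$, the dummy coordinate is unnecessary. As long as the staleness is at most $\tau$, all three methods then shrink the optimality gap itself by a fixed factor at every iteration (Corollary~\ref{cor:monotone}).

\medskip\noindent
\textbf{More Related Work.}
\citet{GOP} gave an explicit linear rate for IAG with exponent of order $1/(\kappa\tau)^2$. The order $1/(\kappa\tau)$ was obtained by \citet{VGO}, for convex components and with a proximal term allowed; see also \citet{FJ}. These are the shortest earlier routes we know to such a rate under bounded delays. They derive a recursion containing a window of squared steps and solve it with the sequence lemma of \citet{AFJ} or a refinement of it. The short in-expectation analysis of SAGA \citep{SAGA} relies on unbiasedness, so it does not apply to SAG or IAG.

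Several of our ingredients are borrowed. The reduction from random sampling to bounded delays is that of \citet{ZHM}. Bounding the gradient error by the length of the recent path is standard \citep{GOP}, and GD with a relative error is classical \citep{Polyak}. The closest precedent for our induction is in asynchronous coordinate descent, where \citet{Liu} show inductively that the expected squared gradient norm changes by a bounded factor per step; \citet{ARock} argue similarly for fixed-point iterations. Our contribution is a pathwise version of this idea for aggregated gradients, together with the dummy coordinate. We are not aware of either in earlier analyses of these three methods.

\section{Technical Background}\label{sec:background}
We use the setting of \citet{ZHM}. Norms are Euclidean, $[N]:=\{1,\dots,N\}$, and the two textbook inequalities we need are recalled in Appendix~\ref{app:facts}. Starting from $x_0=0$, each algorithm selects an index $i_k\in[N]$ and sets
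\[
    x_{k+1}=x_k-\alpha g_k,\qquad 0\le k<K.
\]
Let $\tau_{i,k}$ be the last iteration before $k$ at which $i$ was selected, and let $y_{i,k}:=\nabla f_i(x_{\tau_{i,k}})$ be the gradient stored then. If $i$ was not selected before $k$, set $\tau_{i,k}:=0$ and $y_{i,k}:=0$. The direction is
\begin{equation}\label{eq:g}
    g_k:=\frac1N\sum_{i=1}^N y_{i,k}+\theta\paren{\nabla f_{i_k}(x_k)-y_{i_k,k}}.
\end{equation}

\noindent
$\bullet$ \textbf{SAG and SAGA} draw the indices independently and uniformly, and use $\theta=1/N$ and $\theta=1$, respectively.

\smallskip\noindent
$\bullet$ \textbf{IAG} follows a deterministic order and uses $\theta=1/N$.

\medskip
By~\eqref{eq:g}, the gradient error $e_k:=g_k-\nabla f(x_k)$ is the average of the vectors $y_{i,k}-\nabla f_i(x_k)$ minus $\theta$ times one of them. Hence
\begin{equation}\label{eq:error}
    \norm{e_k}\le 2\max_{i\in[N]}\norm{y_{i,k}-\nabla f_i(x_k)}.
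\end{equation}
This is the only property of~\eqref{eq:g} that we use. As in \citet{ZHM}, $x_i^*$ denotes a minimizer of $f_i$, and $B:=\max\{\norm{x^*},\norm{x_1^*},\dots,\norm{x_N^*}\}$. Since gradients vanish at minimizers and $x_0=0$, smoothness gives
\begin{equation}\label{eq:init}
    \norm{\nabla f_i(x_0)}\le LB,\qquad f(x_0)-f(x^*)\le \tfrac12LB^2.
\end{equation}

\noindent
\textbf{Paper Outline.}
Sections~\ref{sec:stale}--\ref{sec:descent} contain the whole proof of~\eqref{eq:main}. Sections~\ref{sec:nonconvex}, \ref{sec:markov}, and~\ref{sec:iag} treat non-convex objectives, Markov sampling, and IAG.

\section{Analysis and Results}\label{sec:analysis}
Throughout, $\tau$ is a positive integer, $\alpha:=1/(16L\tau)$, and $\cG$ is the bounded-staleness event
\[
    \cG:=\{k-\tau_{i,k}\le\tau\ \text{ for all } i\in[N] \text{ and } 0\le k<K\}.
\]
Step~1 shows that $\cG$ is likely. Steps~2 and~3 are deterministic.

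\subsection{Step 1: Bounding the Staleness}\label{sec:stale}

\begin{lemma}[Staleness]\label{lem:stale}
Let $\delta\in(0,1)$ and $\tau\ge N\log(NK/\delta)$. Under independent uniform sampling, $\P(\cG)\ge1-\delta$.
\end{lemma}
\begin{proof}
If $k-\tau_{i,k}>\tau$, then the $\tau$ draws preceding iteration $k$ all missed $i$. This has probability $(1-1/N)^\tau\le e^{-\tau/N}\le\delta/(NK)$. Sum over the $NK$ pairs $(i,k)$.
\end{proof}

\subsection{Step 2: Bounding the Gradient Error by the Gradient}\label{sec:relative}
We would like $\norm{e_k}$ to be a fraction of $\norm{\nabla f(x_k)}$. With an empty memory this can fail at once: if $x_0=x^*$, the gradient is zero, but $g_0=\theta\nabla f_{i_0}(x_0)$ need not be. We therefore enlarge the gradient by appending a scalar coordinate $u$, which exists only in the analysis. Define
\begin{equation}\label{eq:F}
    F(x,u):=f(x)-f(x^*)+Lu^2,\qquad
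    u_k:=\frac{7B}{3}\paren{1-\frac1{8\tau}}^k,\qquad z_k:=(x_k,u_k).
\end{equation}
The function $F$ is $2L$-smooth, with $\nabla F(x,u)=(\nabla f(x),2Lu)$. Since $2L\alpha=1/(8\tau)$, the new coordinate performs exact GD, and so
\begin{equation}\label{eq:z}
    z_{k+1}=z_k-\alpha\big(\nabla F(z_k)+(e_k,0)\big).
\end{equation}
Write $h_k:=\norm{\nabla F(z_k)}$. For $k\le\tau$, Bernoulli's inequality gives $u_k\ge\frac73\cdot\frac78B\ge2B$. Thus
\begin{equation}\label{eq:early}
    h_k\ge 2Lu_k\ge4LB\qquad\text{for } k\le\tau.
\end{equation}

\begin{lemma}[Relative Error]\label{lem:relative}
On $\cG$, we have $\norm{e_k}\le\frac56h_k$ for all $0\le k<K$.
\end{lemma}
\begin{proof}
Fix $k$ and assume the claim for all $j<k$; for $k=0$ this assumes nothing. Let $\ell$ be the length of the polygonal path $z_m,\dots,z_k$, where $m:=\max\{k-\tau,0\}$. Every point of this path is within $\ell$ of $z_k$. By~\eqref{eq:z}, the induction hypothesis, and the $2L$-smoothness of $F$, each step of the path satisfies
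\[
    \norm{z_{j+1}-z_j}\le 2\alpha h_j\le 2\alpha(h_k+2L\ell).
\]
There are at most $\tau$ steps and $2\alpha\tau=1/(8L)$, so $8L\ell\le h_k+2L\ell$. That is, $L\ell\le h_k/6$.

On $\cG$, each $z_{\tau_{i,k}}$ lies on the path, and therefore
\begin{equation}\label{eq:drift}
    \norm{\nabla f_i(x_{\tau_{i,k}})-\nabla f_i(x_k)}\le L\ell\le h_k/6\qquad\text{for all } i\in[N].
\end{equation}
The stored vector $y_{i,k}$ equals $\nabla f_i(x_{\tau_{i,k}})$ unless $i$ has not yet been selected. In that case $\tau_{i,k}=0$, so $k\le\tau$, and the two vectors differ by $\norm{\nabla f_i(x_0)}\le LB\le h_k/4$, by~\eqref{eq:init} and~\eqref{eq:early}. Now~\eqref{eq:error} gives $\norm{e_k}\le2\paren{\frac16+\frac14}h_k=\frac56h_k$.
\end{proof}

\subsection{Step 3: Applying the Analysis of Gradient Descent}\label{sec:descent}
Delays and memory play no further role. We need only the usual estimate for one inexact gradient step.

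\begin{lemma}[Inexact Descent]\label{lem:descent}
If $\Phi$ is $(1/\alpha)$-smooth and $z^+=z-\alpha(\nabla\Phi(z)+e)$, then
\[
    \Phi(z^+)\le\Phi(z)-\frac\alpha2\paren{\norm{\nabla\Phi(z)}^2-\norm{e}^2}.
\]
\end{lemma}
\begin{proof}
With $p:=\nabla\Phi(z)$, inequality~\eqref{eq:smooth} gives
$\Phi(z^+)-\Phi(z)\le-\alpha\langle p,p+e\rangle+\frac\alpha2\norm{p+e}^2=-\frac\alpha2(\norm p^2-\norm e^2)$.
\end{proof}

On $\cG$, Lemma~\ref{lem:relative} gives $\norm{e_k}^2\le\frac34h_k^2$. Gradient domination~\eqref{eq:PL} and $\mu\le L$ give $h_k^2=\norm{\nabla f(x_k)}^2+4L^2u_k^2\ge2\mu F(z_k)$. Applying Lemma~\ref{lem:descent} to~\eqref{eq:z}, we obtain
\[
    F(z_{k+1})\le F(z_k)-\frac\alpha8h_k^2\le\paren{1-\frac{\alpha\mu}{4}}F(z_k)=\paren{1-\frac1{64\tau\kappa}}F(z_k),\qquad 0\le k<K.
\]
Finally, $f(x_K)-f(x^*)\le F(z_K)$, and $F(z_0)\le\paren{\frac12+\frac{49}{9}}LB^2\le6LB^2$ by~\eqref{eq:init}. So~\eqref{eq:main} holds on $\cG$, and Lemma~\ref{lem:stale} completes the proof of the following theorem.

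\begin{theorem}[SAG/SAGA, Strongly Convex Case]\label{thm:main}
Let $f$ be $\mu$-strongly convex with $L$-smooth components. Fix $K\ge1$, $\delta\in(0,1)$, and an integer $\tau\ge N\log(NK/\delta)$. With probability at least $1-\delta$, both SAG and SAGA with step-size $\alpha=1/(16L\tau)$ satisfy
\[
    f(x_K)-f(x^*)\le6LB^2\paren{1-\frac1{64\tau\kappa}}^K.
\]
\end{theorem}

\noindent
\textbf{Main Takeaways.}
The choice $\tau=\lceil(8N/3)\log(NK/\delta)\rceil$ gives Theorem~3.9 of \citet{ZHM}, and their restriction $K>\tau$ is not needed. Table~\ref{tab:compare} compares the arguments. In the earlier ones, past steps enter the descent inequality and must later be cancelled across iterations. Here they are eliminated before that inequality is written, by solving one linear inequality for $\ell$. The quantity that decreases is the optimality gap plus an explicit geometric sequence. It contains no past gradients and contracts from $k=0$ on, so we never have to bound the iterates during a burn-in period.

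\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & \citet{ZHM} & \citet{VGO} & This paper\\
\midrule
Methods & SAG, SAGA, IAG & proximal IAG & SAG, SAGA, IAG\\
Error bounded by & window of squared steps & window of squared steps & current gradient\\
Recursion solved by & weighted Lyapunov function & delayed sequence lemma & iterating it\\
Empty initial memory & separate burn-in analysis & not treated & dummy coordinate\\
\bottomrule
\end{tabular}
\caption{Three routes to a linear rate with exponent of order $1/(\kappa\tau)$.}
\label{tab:compare}
\end{table}

\subsection{Extension to Non-Convex Objectives}\label{sec:nonconvex}
Convexity was not used in Lemma~\ref{lem:relative}. So let $f$ be possibly non-convex, with a global minimizer $x^*$ and with $B$ as before. On $\cG$ we still have $\norm{e_k}^2\le\frac34h_k^2=\frac34\norm{\nabla f(x_k)}^2+3L^2u_k^2$. Lemma~\ref{lem:descent} with $\Phi=f$ then gives
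\[
    \norm{\nabla f(x_k)}^2\le\frac8\alpha\big(f(x_k)-f(x_{k+1})\big)+12L^2u_k^2.
\]
Since $1-(1-\frac1{8\tau})^2\ge\frac{15}{64\tau}$, we have $\sum_{k\ge0}u_k^2\le\frac{49}{9}\cdot\frac{64}{15}\tau B^2\le24\tau B^2$. Summing over $k$ and using~\eqref{eq:init},
\[
    \sum_{k=0}^{K-1}\norm{\nabla f(x_k)}^2\le(64+288)L^2B^2\tau=352L^2B^2\tau.
\]
For $K\ge2\tau$, drop the first $\tau$ terms and divide by $K-\tau\ge K/2$. This proves Theorem~3.10 of \citet{ZHM}, with $704$ in place of $768$.

\begin{theorem}[SAG/SAGA, Non-Convex Case]\label{thm:nonconvex}
Let the components be $L$-smooth, take $\delta,\tau,\alpha$ as in Theorem~\ref{thm:main}, and let $K\ge2\tau$. With probability at least $1-\delta$, both SAG and SAGA satisfy
\[
    \frac1{K-\tau}\sum_{k=\tau}^{K-1}\norm{\nabla f(x_k)}^2\le\frac{704L^2B^2\tau}{K}.
\]
\end{theorem}

\subsection{Extension to Markov Sampling}\label{sec:markov}
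Now let $(i_k)$ be an irreducible, aperiodic, time-homogeneous Markov chain on $[N]$, with any initial law. \citet{Even} studied SAG along such chains in terms of hitting times. Let $P$ be the transition matrix, $\pi$ the stationary law, and $\pi_{\min}:=\min_i\pi_i$. Put
\[
    d(t):=\max_j\norm{P^t(j,\cdot)-\pi}_{\mathrm{TV}},\qquad t_{\mathrm{mix}}:=\min\{t\ge1:d(t)\le1/4\}.
\]
The sampling rule entered only in Step~1, so only that step needs replacing.

\begin{lemma}[Staleness under Markov Sampling]\label{lem:markov}
Let $\delta\in(0,1)$ and $\tau\ge(88t_{\mathrm{mix}}/\pi_{\min})\log(NK/\delta)$. Then $\P(\cG)\ge1-\delta$.
\end{lemma}

\citet{ZHM} derive this for stationary chains from a Bernstein inequality for Markov chains. Appendix~\ref{app:markov} gives a proof by counting expected visits. Since~\eqref{eq:main} holds on $\cG$, we recover their Theorem~3.12.

\begin{theorem}[SAG/SAGA, Markov Sampling]\label{thm:markov}
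Let $f$ be $\mu$-strongly convex with $L$-smooth components, and take $\delta,\tau$ as in Lemma~\ref{lem:markov}. With probability at least $1-\delta$, both SAG and SAGA with Markov sampling and $\alpha=1/(16L\tau)$ satisfy~\eqref{eq:main}.
\end{theorem}

\section{Extension to the IAG Method}\label{sec:iag}
For IAG, bounded staleness is an assumption on the deterministic order. Steps~2 and~3 then apply as written and give Theorem~4.1 of \citet{ZHM}.

\begin{theorem}[IAG, Strongly Convex Case]\label{thm:iag}
Let $f$ be $\mu$-strongly convex with $L$-smooth components. If $k-\tau_{i,k}\le\tau$ for all $i$ and $k$, then IAG with $\alpha=1/(16L\tau)$ satisfies~\eqref{eq:main} for every $K\ge1$.
\end{theorem}

IAG is often started with a full memory. The proof then becomes shorter still, and its conclusion is stronger.

\begin{corollary}[Monotone Descent]\label{cor:monotone}
Let $f$ be $\mu$-strongly convex with $L$-smooth components. Start from any $x_0$, with $\nabla f_i(x_0)$ in place of $0$ as the initial memory of component $i$. On $\cG$, each of IAG, SAG, and SAGA with $\alpha=1/(16L\tau)$ satisfies, for all $0\le k<K$,
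\[
    \norm{e_k}\le\tfrac13\norm{\nabla f(x_k)}
    \qquad\text{and}\qquad
    f(x_{k+1})-f(x^*)\le\paren{1-\frac1{18\tau\kappa}}\big(f(x_k)-f(x^*)\big).
\]
\end{corollary}
\begin{proof}
Run the induction of Lemma~\ref{lem:relative} with $u_k\equiv0$, so that $h_k=\norm{\nabla f(x_k)}$. Now $y_{i,k}=\nabla f_i(x_{\tau_{i,k}})$ always holds, so~\eqref{eq:error} and~\eqref{eq:drift} close the induction with $\norm{e_k}\le h_k/3$. Lemma~\ref{lem:descent} and~\eqref{eq:PL} give the factor $1-\frac89\alpha\mu=1-1/(18\tau\kappa)$.
\end{proof}

\noindent
\textbf{Main Takeaways.}
The order $1/(\kappa\tau)$ for IAG goes back to \citet{VGO}. Corollary~\ref{cor:monotone} gives a direct reason for it: at this step-size the aggregated gradient is always a descent direction, and each step makes $8/9$ of the progress that Lemma~\ref{lem:descent} guarantees for an exact gradient step.

\section{Conclusion and Future Work}
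Under bounded staleness, SAG, SAGA, and IAG are gradient descent with a relative error, in a space with at most one extra coordinate. All four convergence theorems of \citet{ZHM} follow from this fact.

The argument needs $\alpha L\tau$ to be small. It therefore does not reach the faster in-expectation rate of SAG at step-sizes of order $1/L$ \citep{SAGproof}, and we have not treated the proximal terms allowed by \citet{VGO}. It would be interesting to have an equally direct proof in either setting.

\appendix
\section{Useful Facts}\label{app:facts}
We call $\Phi$ $M$-smooth when $\nabla\Phi$ is $M$-Lipschitz. Integrating the gradient along a segment then gives
\begin{equation}\label{eq:smooth}
    \Phi(z+v)\le\Phi(z)+\langle\nabla\Phi(z),v\rangle+\frac M2\norm v^2.
\end{equation}
Strong convexity of $f$ means that $f(x+v)\ge f(x)+\langle\nabla f(x),v\rangle+\frac\mu2\norm v^2$ for all $x,v$. Comparison with~\eqref{eq:smooth} shows that $\mu\le L$. Minimizing both sides over $v$ gives gradient domination:
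\begin{equation}\label{eq:PL}
    \norm{\nabla f(x)}^2\ge2\mu\big(f(x)-f(x^*)\big).
\end{equation}

\section{Proof of Lemma~\ref{lem:markov}}\label{app:markov}
We may assume $K\ge2$, since otherwise $\cG$ always holds. Then $\Lambda:=\log(NK/\delta)\ge\log2$. We use the standard bound $d(t)\le2^{-\lfloor t/t_{\mathrm{mix}}\rfloor}$ \citep[Section~4.5]{LP}, which implies $\sum_{t\ge0}d(t)\le2t_{\mathrm{mix}}$.

Let $n:=\lceil6t_{\mathrm{mix}}/\pi_{\min}\rceil\le7t_{\mathrm{mix}}/\pi_{\min}$. Fix $i$, and let $S$ count the visits to $i$ at times $0,\dots,n-1$. For every starting state $j$,
\[
    \big|\E_j[S]-n\pi_i\big|\le\sum_{t\ge0}d(t)\le2t_{\mathrm{mix}}\le\frac{n\pi_i}{3}.
\]
The strong Markov property at the first visit to $i$ gives $\E_j[S]\le\P_j(S>0)\,\E_i[S]$. Hence $\P_j(S>0)\ge\frac{2/3}{4/3}=\frac12$.

A window of $\tau$ iterations contains $\lfloor\tau/n\rfloor\ge12\Lambda-1\ge2\Lambda$ disjoint blocks of length $n$. Conditionally on the past, each block misses $i$ with probability at most $1/2$. The window therefore misses $i$ with probability at most $2^{-2\Lambda}\le e^{-\Lambda}=\delta/(NK)$. Summing over the pairs $(i,k)$, as in Lemma~\ref{lem:stale}, finishes the proof. \qed

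\end{document}
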